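# A Polynomial Primal-Dual Newton Algorithm That Converges Superlinearly without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Key Words:** Linear and convex quadratic programming, Monotone linear complementarity, Interior-point algorithms, Degeneracy, Superlinear convergence.

## Abstract

The basic primal-dual interior-point algorithm has two free parameters, the centering parameter and the step-length. Zhang and Tapia showed that for linear programming they can be chosen to give polynomiality and, if the iterates converge, superlinear convergence. Later superlinear results for this algorithm, like theirs, rest on strict complementarity, which can fail in convex quadratic programming. The known remedies change the search direction.

This paper shows that the two parameters suffice. We treat every monotone linear complementarity problem that has a strictly feasible point and is not solved by the origin. From a well-centered starting point, our algorithm has an $O(\sqrt nL)$ iteration bound. Unless it stops at an exact solution, its duality gap converges to zero $Q$-superlinearly. The convergence is $Q$-quadratic when a strictly complementary solution exists, as it does in linear programming. Otherwise the $Q$-order is $\sqrt5-1$ and the two-step order is $(1+\sqrt5)/2$. Neither uniqueness of the solution nor convergence of the iterates is assumed.

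## 1 Introduction

We study the monotone linear complementarity problem in the form

$$F(x,y)=\begin{pmatrix}Qx+Ry-h\\ XYe\end{pmatrix}=0,\qquad (x,y)\ge0. \tag{1.1}$$

Here $Q,R\in\mathbf R^{n\times n}$, $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$, and $e$ is the vector of ones. Monotonicity means that

$$u^Tv\ge0\quad\text{for all }(u,v)\in\mathcal S=\{(u,v):Qu+Rv=0\}. \tag{1.2}$$

For example, consider minimizing $c^Tx+\frac12x^TGx$ subject to $Ax=g$, $x\ge0$, with $G$ positive semidefinite and $A$ of full row rank. If the rows of $Z$ are a basis of the null space of $A$, the optimality conditions are (1.1) with the linear equations $Ax=g$ and $Z(y-Gx)=Zc$. Linear programming is the case $G=0$.

Let $\Omega$ be the set of pairs $z=(x,y)\ge0$ with $Qx+Ry=h$. Its positive members are called strictly feasible, and $x^Ty$ is called the duality gap. Throughout the paper we assume that

$$\text{a strictly feasible pair exists, and } h\neq0. \tag{1.3}$$

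The second condition only excludes problems solved by the origin. For a linear program it follows from the first. A solution is strictly complementary if $x+y>0$. A solvable linear program always has such a solution, but a quadratic program need not.

Zhang and Tapia [21] asked whether the centering parameter and the step-length of the primal-dual Newton algorithm can deliver polynomiality and fast local convergence together. For linear programs they obtained an $O(nL)$ iteration bound, superlinear convergence when the iterates converge to a strictly complementary solution, and quadratic convergence under nondegeneracy. This has since been sharpened to $O(\sqrt nL)$ iterations and quadratic convergence for monotone problems that have a strictly complementary solution. For the remaining problems, the rates known for this algorithm are linear.

Our aim is to remove that last hypothesis. Under (1.2) and (1.3), and from a well-centered starting pair, we give a rule for the two parameters with the following properties.

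1. Each iteration multiplies the gap by at most $1-1/(200\sqrt n)$.
2. If a strictly complementary solution exists, the gap and the iterates converge $Q$-quadratically.
3. If none exists, the gap converges $Q$-superlinearly, with $Q$-order $\sqrt5-1$.

Properties 2 and 3 refer to runs that do not stop at an exact solution. Properties 1 and 2 match known results. Property 3 is the contribution of this paper. To our knowledge it is the first superlinear convergence theorem for the unmodified primal-dual direction on general monotone problems without strict complementarity.

The subscript $k$ counts iterations, while $i$ and index sets select components. We write $u\circ v$ and $u/v$ for componentwise products and quotients, and $\|\cdot\|$ for the Euclidean norm. For a strictly feasible pair we put

$$w=x\circ y,\qquad \mu=x^Ty/n,\qquad \delta=\|w/\mu-e\|,\qquad \eta=\mu/\min(w).$$

The pair is *well-centered* if it lies in the set $\mathcal N$ of strictly feasible pairs with $\delta\le1/50$.

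Section 2 presents the general algorithm and reviews earlier results. Sections 3 and 4 give our parameter choices and our algorithm, and Section 5 proves polynomiality. Section 6 contains the local estimates. They yield quadratic convergence in Section 7 and the main result, superlinear convergence, in Section 8. Section 9 closes with some remarks.

## 2 General Algorithm

**Algorithm 1 (General Algorithm)**
Start from a strictly feasible pair $z_0$. For $k=0,1,2,\dots$, do

**Step 1** Select a centering parameter $\sigma_k\in(0,1)$ and solve
$$F'(z_k)\,d_k=-F(z_k)+\sigma_k\mu_k\begin{pmatrix}0\\ e\end{pmatrix}.$$

**Step 2** Select a step-length $\alpha_k>0$ such that $z_{k+1}=z_k+\alpha_kd_k$ is positive.

By (1.2), $F'(z)$ is nonsingular for $z>0$. For linear programs, Algorithm 1 is exactly the framework of [21].

It is convenient to replace $\sigma$ by $\nu=\alpha\sigma\mu$. The *step $(\alpha,\nu)$* from $z$ leads to $z^+=z+(\Delta x,\Delta y)$, where

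$$(\Delta x,\Delta y)\in\mathcal S,\qquad Y\Delta x+X\Delta y=\nu e-\alpha w. \tag{2.1}$$

The new products are

$$w^+=(1-\alpha)w+\nu e+\Delta x\circ\Delta y. \tag{2.2}$$

The displacement for $(\alpha,\nu)=(1,0)$ is the Newton step $(\Delta x^N,\Delta y^N)$.

For any $(\Delta x,\Delta y)\in\mathcal S$ we write $p=\Delta x/x$, $q=\Delta y/y$ and $f=p+q$. For every index set $I$,

$$\sum_{i\in I}w_i(p_i^2+q_i^2)=\sum_{i\in I}w_if_i^2-2\Delta x_I^T\Delta y_I. \tag{2.3}$$

Also, since $\mu e$ is the multiple of $e$ nearest to $w$,

$$\|w/\nu-e\|\le\theta<1\quad\Longrightarrow\quad|\mu/\nu-1|\le\theta\ \text{ and }\ \delta\le\theta/(1-\theta). \tag{2.4}$$

We now recall what is known. Kojima, Mizuno and Yoshise [8] obtained the $O(\sqrt nL)$ bound with short steps. Ye, Güler, Tapia and Zhang [19] and Mehrotra [9] proved quadratic convergence of the predictor-corrector method on all linear programs. Ye and Anstreicher [18] extended this to monotone problems with a strictly complementary solution. Under the same hypothesis, Gonzaga [3] obtained both properties with one Newton step per iteration. Potra [15] studied fast convergence of the iterates themselves.

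Without strict complementarity, Monteiro and Wright [12] proved that a broad class of Newton interior-point methods converges at best linearly. El-Bakry, Tapia and Zhang [2] showed that the $Q_1$ factor of the gap is exactly $1/4$ when the step-lengths of such methods tend to one.

Superlinear convergence was then recovered outside Algorithm 1. Mizuno [10] modified the step using an estimate of the degenerate indices. Sturm [17] used a second-order predictor. Stoer, Wechs and Mizuno [16] used higher derivatives of a reparametrized path and reached arbitrarily high orders. Mohammad-Nezhad, Sampourmahani and Terlaky [11] recently studied the corresponding question for semidefinite programs.

A small example shows both the obstacle and the way around it. Minimize $\frac12s^2+t$ over $s,t\ge0$. Then $x=(s,t)$, $y=(s,1)$, and the step $(\alpha,\nu)$ gives

$$s^+=\Big(1-\frac\alpha2\Big)s+\frac\nu{2s},\qquad t^+=(1-\alpha)t+\nu. \tag{2.5}$$

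The first formula shows that superlinear convergence requires $\limsup\alpha_k\ge2$. The sufficient conditions of Zhang, Tapia and Dennis [20], on which [21] relies, ask that $\sigma_k\to0$ with $\{\eta_k\}$ bounded. But $t^+>0$ implies $\alpha(1-\sigma\eta)<1$, so these conditions force $\limsup\alpha_k\le1$.

We therefore give up the bound on $\eta_k$. When $s^2\ll t$, a step with $\alpha=1$ nearly eliminates $t$ and only halves $s$. When $t\ll s^2$, a step with $\alpha$ near two and $\nu=3t/2$ nearly eliminates $s$ and only halves $t$. Each step removes the dominant part of the gap and prepares the ground for the other.

Alternating Newton steps with nearly doubled ones is a known device for singular equations; see Kelley and Suresh [6] and Griewank [4]. Oberlin and Wright [13] applied it to equation reformulations of complementarity problems. Here the doubled step must also preserve positivity, and this is what the separation of the products into two levels achieves.

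## 3 Choosing the Step-Length and the Centering Parameter

Call a step $(\alpha,\nu)$ *admissible* if

$$0<\nu<\alpha\mu,\qquad z^+>0,\qquad \mu^+\le\Big(1-\frac1{200\sqrt n}\Big)\mu. \tag{3.1}$$

An admissible step is an iteration of Algorithm 1. We use three procedures. The first is the classical short step [8].

**Procedure 1 (Short Step)**
Given $z\in\mathcal N$, take $\alpha=1$ and $\nu=(1-1/(100\sqrt n))\mu$.

**Lemma 3.1** *The short step is admissible, and $\delta^+\le0.001$.*

**Proof:** We have $\|\nu e-w\|\le0.03\mu$ and $\min(w)\ge0.98\mu$. By (1.2) and (2.3),
$$\sum_iw_i(p_i^2+q_i^2)\le0.00092\mu.$$
Hence $\|p\|,\|q\|<1$, so $z^+>0$. Also $\|\Delta x\circ\Delta y\|_1\le0.00046\mu$. Now (2.2) gives $\mu^+\le\nu+0.00046\mu/n$, which implies (3.1). The bound on $\delta^+$ follows from (2.4). □

The second procedure ties the centering parameter to the second-order term of the Newton step, in the spirit of [21] and [3].

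**Procedure 2 (Unit Step)**
Given $z\in\mathcal N$.

**Step 1** Compute $s^N=\Delta x^N\circ\Delta y^N$. If $s^N=0$, stop with the pair $z+(\Delta x^N,\Delta y^N)$.

**Step 2** Compute the step $(1,100\|s^N\|)$. Accept it if it is admissible and $z^+\in\mathcal N$.

If $s^N=0$, the products along the Newton step equal $(1-\alpha)w$. By continuity, the pair returned in Step 1 is then nonnegative and solves (1.1).

The third procedure carries out the alternation suggested by (2.5). It maintains two numbers $a$ and $b$ with

$$0<b\le a\le b^{2/3}<1. \tag{3.2}$$

They predict the sizes of the two groups of products. The procedure never needs to know which index belongs to which group.

**Procedure 3 (Double Step)**
Given a strictly feasible $z$ and $(a,b)$ satisfying (3.2).

**Step 1** Set
$$a'=a\sqrt b\,\ln(1/b),\qquad b'=b/4,\qquad a''=a'/2,\qquad b''=9(a')^2/b. \tag{3.3}$$

**Step 2** Obtain $z'$ from $z$ by the step $(1,a')$.

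**Step 3** Obtain $z''$ from $z'$ by the step $(2-6a'/b,\ 3a'/2)$.

**Step 4** Obtain the *return pair* $z^R$ from $z''$ by the step $(1,b'')$.

**Step 5** Accept if the three steps are admissible, $z^R\in\mathcal N$, $(a'',b'')$ satisfies (3.2), and
$$b'/2\le(x')^Ty'\le2nb',\qquad a''/2\le(x'')^Ty''\le2na''. \tag{3.4}$$

The procedure rejects as soon as one test fails. The return pair is normally not used as an iterate. It certifies that $\mathcal N$ can be regained in one step, however badly centered $z''$ may be.

## 4 Algorithm Description

**Algorithm 2**
Start from $z_0\in\mathcal N$ and repeat the following cycle.

**Step 1** Take a short step.

**Step 2** Take unit steps for as long as Procedure 2 accepts them.

**Step 3** If $\mu<1$, set $a=b=\mu$ and apply Procedure 3 repeatedly until it rejects. After each acceptance, take $z'$ and $z''$ as the next two iterates and replace $(a,b)$ by $(a'',b'')$.

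**Step 4** If a double step was accepted in this cycle, take the return pair of the last accepted one as the next iterate.

Each cycle begins in $\mathcal N$, so the algorithm is well defined. Every step taken is admissible, so Algorithm 2 is an instance of Algorithm 1.

Each iterate requires one factorization of $F'$. The factorization at $z''$ used for the return pair also serves the next step. A cycle has at most one rejected double step, which wastes at most two factorizations. Thus $k$ iterations cost at most $3k$ factorizations. We shall see that only finitely many cycles occur, so eventually the cost is one factorization per iteration.

## 5 Global Linear Convergence

**Theorem 5.1 (Global Linear Convergence)**
*Let $\{z_k\}$ be generated by Algorithm 2 from $z_0\in\mathcal N$. Then*
$$x_{k+1}^Ty_{k+1}\le\Big(1-\frac1{200\sqrt n}\Big)x_k^Ty_k.$$
*In particular, if $x_0^Ty_0\le2^{O(L)}$, the gap is at most $2^{-L}$ after $O(\sqrt nL)$ iterations.*

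**Proof:** Short steps satisfy (3.1) by Lemma 3.1. All other steps are taken only after (3.1) has been checked. □

By (1.2), every $z\in\Omega$ satisfies $x^Ty_0+y^Tx_0\le x^Ty+x_0^Ty_0$. Hence the iterates are bounded, and the solution set is nonempty and compact.

Other starting pairs can be handled by a standard centering phase (compare [7]). We include the argument for completeness.

**Lemma 5.1** *From a strictly feasible pair with $\eta=\eta_0$, the set $\mathcal N$ is reached in $O(n\ln\eta_0)$ damped steps with $\sigma=1$. These steps multiply the gap by at most $\eta_0$.*

**Proof:** Let $\Phi=n\ln\mu-\sum_i\ln w_i$. Then $\Phi\ge0$, and initially $\Phi\le n\ln\eta_0$. Put
$$\omega^2=\sum_i(\mu-w_i)^2/w_i,\qquad t=1/250,\qquad \alpha=t\sqrt{\min(w)}/\omega,$$
and take the step $(\alpha,\alpha\mu)$. Then $e^T(p+q)=\alpha\omega^2/\mu$, and (2.3) gives $\|p\|^2+\|q\|^2\le t^2$. Since $p_iq_i\le f_i^2/4$, we also have $\mu^+\le(1+t^2/(4n))\mu$. Using $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$, we get
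$$\Phi^+-\Phi\le-t\,\omega\sqrt{\min(w)}/\mu+5t^2/4.$$
The quantity $\omega\sqrt{\min(w)}/\mu$ is at least $1/2$ if $\min(w)\le\mu/2$, and at least $\delta/\sqrt{2(1+\delta)}$ otherwise. Outside $\mathcal N$ it therefore exceeds $1/100$, and $\Phi$ falls by at least $2\cdot10^{-5}$. So at most $5\cdot10^4\,n\ln\eta_0$ steps occur, and both claims follow. □

## 6 Estimating the Steps near the Solution Set

From now on, the constants in $O(\cdot)$ and the meaning of "sufficiently small" depend only on the problem data.

For two solutions $(x,y)$ and $(\bar x,\bar y)$, (1.2) gives $x^T\bar y=\bar x^Ty=0$. Let $J$ be the set of indices with $x_i=y_i=0$ in every solution, and let $B$ be its complement. A strictly complementary solution exists exactly when $J$ is empty. Since $h\ne0$, the set $B$ is not empty.

Monotonicity and Algorithm 2 are unaffected if we exchange $x_i$ with $y_i$, or replace them by $cx_i$ and $y_i/c$ with $c>0$. After exchanges, as in Bonnans and Gonzaga [1], we may assume that every solution has $y=0$ and $x_J=0$. Let $z^*=(x^*,0)$ maximize $\sum_{i\in B}\ln x_i$ over the solution set. After scaling, we may assume $x_B^*=e$.

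Let
$$\mathcal T=\{u_B:(u,0)\in\mathcal S,\ u_J=0\},$$
and let $\Pi$ be the orthogonal projector onto $\mathcal T$. The optimality of $x^*$ gives $e\perp\mathcal T$.

**Lemma 6.1** *Every $(u,v)\in\mathcal S$ satisfies*
$$v_B\perp\mathcal T,\qquad (I-\Pi)u_B=O(\|u_J\|+\|v\|), \tag{6.1}$$
$$-u_J^Tv_J\le|u_B^Tv_B|=O\big(\|v_B\|(\|u_J\|+\|v\|)\big). \tag{6.2}$$
*Moreover, if $z\in\Omega$ and the componentwise minimum $\min(x,y)$ is sufficiently small, then $z$ is within $O(\|\min(x,y)\|)$ of a solution.*

**Proof:** For $t\in\mathcal T$, (1.2) gives $u^Tv+s\,t^Tv_B\ge0$ for all real $s$. Hence $t^Tv_B=0$. On $\mathcal S$, the linear map $(u,v)\mapsto(I-\Pi)u_B$ vanishes whenever $u_J=0$ and $v=0$. This proves (6.1). Then (6.2) follows from (1.2) and $u_B^Tv_B=((I-\Pi)u_B)^Tv_B$.

The last claim is a standard error bound [14]. Select one of $x_i,y_i$ for each $i$, and consider the subset of $\Omega$ where the selected variables vanish. If it is empty, their sum has a positive minimum over the polyhedron $\Omega$. If it is nonempty, it consists of solutions, and Hoffman's bound [5] shows that the distance from $z$ to it is at most a constant times that sum. There are finitely many selections. Use the one that picks the smaller variable of each pair. □

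Applying (6.1) to $z-z^*$ shows that $y_B\perp\mathcal T$ for every $z\in\Omega$.

We say that a strictly feasible pair *has levels $(a,b)$* if

$$\delta_B:=\|w_B/a-e\|\le1/50\quad\text{and}\quad\delta_J:=\|w_J/b-e\|\le1/50.$$

For such a pair we put

$$\zeta=w_B/a-e,\qquad \xi=x_B-e,\qquad d=\|\xi\|,\qquad \varepsilon=a+\sqrt b+a/\sqrt b.$$

If $J$ is empty, all terms containing $b$ are to be deleted. **In Lemmas 6.2–6.5, $z$ has levels $(a,b)$ and $\varepsilon$ is sufficiently small.** The ratio $a/b$ may be arbitrarily large or small.

**Lemma 6.2** *The components of $x_B$ are bounded above and away from zero, and*
$$y_B=O(a),\qquad x_J,y_J=O(\sqrt b),\qquad (I-\Pi)\xi=O(\varepsilon). \tag{6.3}$$
*Furthermore, $d\le0.021$ and $d\le1.03\,\delta_B+O(\sqrt\varepsilon)$.*

**Proof:** Since $\min(x_i,y_i)\le\sqrt{w_i}$, Lemma 6.1 provides a solution $\bar z$ with $\|z-\bar z\|\le1/2$. In particular, $x$ is bounded. As $\bar x_B-e\in\mathcal T$,
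$$\|y_B\|_1=\bar x_B^Ty_B\le x_B^Ty_B+\tfrac12\|y_B\|_1.$$
Thus $y_B=O(a)$, and $x_B=w_B/y_B$ is bounded away from zero. Now $\min(x,y)=O(a+\sqrt b)$ and $a\le\varepsilon\sqrt b$. A second use of the error bound, followed by (6.1), gives (6.3).

The bounded vector $y_B/a-e=(\zeta-\xi)/x_B$ is orthogonal to $\Pi\xi=\xi+O(\varepsilon)$. Using $2\xi_i\zeta_i\le\xi_i^2+\zeta_i^2$, we obtain
$$\sum_{i\in B}\xi_i^2/x_i\le\sum_{i\in B}\zeta_i^2/x_i+O(\varepsilon)\le\delta_B^2/m+O(\varepsilon),$$
where $m=\min(1,\min(x_B))$.

The left side is at least $(1-m)^2/m$, so $m\ge0.979$ for small $\varepsilon$. It is also at least $d^2/(1+d)$. This gives first $d\le0.021$, and then $d^2\le(1.021/0.979)\delta_B^2+O(\varepsilon)$. □

Let $(\Delta x^C,\Delta y^C)\in\mathcal S$ solve $Y\Delta x+X\Delta y=ae$. The displacement of the step $(\alpha,\nu)$ is
$$\alpha(\Delta x^N,\Delta y^N)+(\nu/a)(\Delta x^C,\Delta y^C).$$
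Write $p^N=\Delta x^N/x$ and $p^C=\Delta x^C/x$.

**Lemma 6.3** *We have $\Delta y_B^N=O(a)$, $\Delta y_B^C=O(a)$, and*
$$\Delta x_B^N=O(a+\sqrt b),\qquad \|\Delta x_B^C+\xi\|\le0.05\,d+O(\varepsilon),\qquad \|p_B^C\|\le1.1\,d+O(\varepsilon).$$

**Proof:** Consider any $(\Delta x,\Delta y)\in\mathcal S$, and let $P_B=\|(p_B,q_B)\|$ and $P_J=\|(p_J,q_J)\|$. By (6.3), $\Delta y_B=O(aP_B)$ and $(\Delta x_J,\Delta y_J)=O(\sqrt bP_J)$. Apply (2.3) to $B$ and to $J$ separately, and use (6.2):
$$aP_B^2=O\big(a\|f_B\|^2+aP_B(aP_B+\sqrt bP_J)\big),$$
$$bP_J^2=O\big(b\|f_J\|^2+aP_B(aP_B+\sqrt bP_J)\big).$$
The second relation gives $\sqrt bP_J=O(\sqrt b\|f_J\|+aP_B)$. Substituting this in the first and using that $a$ is small, we get
$$P_B=O(\|f_B\|+\sqrt b\|f_J\|).$$
Then (6.1) gives
$$(I-\Pi)\Delta x_B=O(a\|f_B\|+\sqrt b\|f_J\|).$$

For the Newton step, $f=-e$. For the centering step, $f_B=O(1)$ and $f_J=O(a/b)$. In both cases $P_B=O(1)$, so $\Delta y_B=O(a)$. Moreover,
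$$(I-\Pi)\Delta x_B^N=O(a+\sqrt b),\qquad (I-\Pi)\Delta x_B^C=O(\varepsilon). \tag{6.4}$$

It remains to estimate the components in $\mathcal T$. Let $H=\mathrm{diag}((e+\zeta)/(x_B\circ x_B))$. Since $|\zeta_i|\le0.02$ and $|\xi_i|\le0.021$, the diagonal entries of $H$ are bounded and at least $0.94$, and $\|H-X_B^{-1}\|\le0.043$.

The vector $aH\Delta x_B^N=-y_B-\Delta y_B^N$ is orthogonal to $\mathcal T$. Taking its inner product with $\Pi\Delta x_B^N$ and using (6.4) gives $\Pi\Delta x_B^N=O(a+\sqrt b)$.

Likewise, the vector
$$e-\Delta y_B^C/a=H(\Delta x_B^C+\xi)-(H-X_B^{-1})\xi$$
is orthogonal to $t=\Pi(\Delta x_B^C+\xi)$. By (6.3) and (6.4),
$$0.94\|t\|^2\le(0.043\,d+O(\varepsilon))\|t\|.$$
This proves the bound on $\Delta x_B^C+\xi$. The bound on $p_B^C$ follows because $x_B\ge0.979e$. □

The next two lemmas describe the effect of a step on each group of products.

**Lemma 6.4**

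*(i) Let $\alpha=1$, let $\nu/a>0$ be sufficiently small, and suppose $E:=\|w_B\circ p_B^N\|/\nu\le1$. Then $x_B^+>0$ and*
$$\Delta x_B=O(a+\sqrt b+\nu/a),\qquad \|w_B^+/\nu-e\|\le1.2\,d+E+O(\varepsilon+\nu/a).$$

*(ii) Let $\alpha=2-\rho$ with $0<\rho\le1$, and let $\nu=3a/2$. Then $x_B^+>0$ and*
$$d^+\le0.6\,d+O(\varepsilon),\qquad \|2w_B^+/a-e\|\le3\delta_B+6d+O(\varepsilon+\rho).$$

**Proof:** All vectors in this proof are restricted to $B$. Eliminating $q$ by (2.1) gives
$$w^+=(e+p)\circ\big((1-\alpha)w+\nu e-w\circ p\big),\qquad p=\alpha p^N+(\nu/a)p^C.$$

In case (i), Lemma 6.3 gives $p=O(a+\sqrt b+\nu/a)$. Also
$$w^+/\nu=(e+p)\circ\big(e-(e+\zeta)\circ p^C-w\circ p^N/\nu\big).$$
The claims follow because $1.02\cdot1.1<1.2$.

In case (ii),
$$\xi^+=-\tfrac12\xi+\tfrac32(\Delta x^C+\xi)+O(\varepsilon),$$
which gives the bound on $d^+$. Moreover $\|p\|\le1.65\,d+O(\varepsilon)\le0.04$, and
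$$2w^+/a=(e+p)\circ\big(e-2\zeta-2(e+\zeta)\circ p+O(\rho)\big).$$
Hence
$$\|2w^+/a-e\|\le\|p\|+1.04(2\delta_B+2.04\|p\|)+O(\rho),$$
and the last claim follows. □

**Lemma 6.5** *Suppose $J\neq\emptyset$, $0<\alpha\le2$ and $0\le\nu\le2a$. Put*
$$\rho=1-\frac\alpha2+\frac\nu{2b},\qquad \chi=\frac\nu{\rho b}.$$
*Assume that $0<\rho\le1$, that $\chi\le1$, and that $a/(\rho\sqrt b)$ is sufficiently small. Then $x_J^+,y_J^+>0$ and*
$$\Big\|\frac{w_J^+}{\rho^2b}-e\Big\|\le(1-\chi)\delta_J+\chi^2\delta_J^2+O\Big(\frac{a^2}{\rho^2b}\Big).$$

**Proof:** We compare the step with a contraction toward $z^*$ by the factor $\rho$. Let
$$(u,v)=(\Delta x,\Delta y)+(1-\rho)(z-z^*)\in\mathcal S.$$
By Lemmas 6.2 and 6.3, $v_B=O(a)$. Put $\tilde p=u_J/x_J$, $\tilde q=v_J/y_J$ and $\tilde\zeta=w_J/b-e$. Since $z^*$ vanishes on $J$,
$$x_J^+=x_J\circ(\rho e+\tilde p),\qquad y_J^+=y_J\circ(\rho e+\tilde q).$$
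By (2.1) and the definition of $\rho$,
$$w_J\circ(\tilde p+\tilde q)=-\nu\tilde\zeta.$$

Define $S\ge0$ by $bS^2=\sum_{i\in J}w_i(\tilde p_i^2+\tilde q_i^2)$. Then $(u_J,v_J)=O(\sqrt bS)$ by (6.3). From (2.3) and (6.2),
$$bS^2\le\frac{\nu^2\delta_J^2}{0.98\,b}+O(a^2+a\sqrt bS).$$
The last term is at most $bS^2/4+O(a^2)$. Therefore
$$S^2\le2\rho^2\chi^2\delta_J^2+O(a^2/b).$$

In particular $\|\tilde p\|,\|\tilde q\|<\rho$, which proves positivity. Finally,
$$w_J^+=\rho^2b\,\big(e+(1-\chi)\tilde\zeta\big)+w_J\circ\tilde p\circ\tilde q,$$
and the last vector has norm at most $bS^2/2$. □

## 7 Quadratic Convergence

We first show that the double steps do not interfere with the known rate for strictly complementary problems.

**Theorem 7.1 (Quadratic Convergence)**
*Let (1.2) and (1.3) hold, and let $\{z_k\}$ be an infinite sequence generated by Algorithm 2 from $z_0\in\mathcal N$. Assume that (1.1) has a strictly complementary solution. Then $\{x_k^Ty_k\}$ converges to zero $Q$-quadratically, and $\{z_k\}$ converges $Q$-quadratically to a solution.*

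**Proof:** Here $J$ is empty and $x^*=e$. By Theorem 5.1, $\mu_k\to0$.

We first show that Step 3 of Algorithm 2 cannot continue forever. If it did, then $a,b\to0$ by (3.2) and (3.4). Applying (1.2) to $z-z^*$ gives $\|y\|_1\le x^Ty$ on $\Omega$. So in every double step after the first, (3.4) implies $y'-y=O(a)$. By (2.2), (6.2) and (3.2),
$$(x')^Ty'=na'+O(a^2)=O(b^{7/6}\ln(1/b))=o(b).$$
This contradicts (3.4).

Now let $z\in\mathcal N$ have $\mu$ small. It has level $a=\mu$, and $p^N=O(\mu)$ by Lemma 6.3. Since $s^N=-w\circ p^N\circ(e+p^N)$, the unit step has $\nu=O(\mu^2)$ and $E=0.01+O(\mu)$. Lemmas 6.3 and 6.4(i) give
$$z^+-z=O(\mu),\qquad \|w^+/\nu-e\|\le1.2\,d+0.01+O(\mu). \tag{7.1}$$
As $x^+>0$ and $d\le0.021$, it follows that $z^+>0$ and $\mu^+=O(\mu^2)$. The step is thus admissible. If moreover $d\le0.002$, then $z^+\in\mathcal N$ by (2.4), and the step is accepted.

Suppose infinitely many cycles occur. Consider a short step that ends with $\mu=\bar\mu$ sufficiently small. By Lemmas 3.1 and 6.2, it ends with $d\le0.0011$. The ensuing unit steps at least halve $\mu$, so by (7.1) they change $d$ by $O(\bar\mu)$ in total. By induction, $d\le0.002$ persists and all of them are accepted. Hence this cycle never ends, a contradiction.

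Consequently all late iterations are unit steps, and $\mu_{k+1}=O(\mu_k^2)$. By (7.1), the iterates converge to a solution $\bar z$, with $z_k-\bar z=O(\mu_k)$. Since also $\mu_k=O(\|z_k-\bar z\|)$, their convergence is $Q$-quadratic. □

## 8 Superlinear Convergence

We turn to problems with no strictly complementary solution. The key fact is that a double step reproduces the conditions under which it succeeds.

**Lemma 8.1** *Suppose $J\ne\emptyset$. Let $(a,b)$ satisfy (3.2) with $b$ sufficiently small, and let $z$ have levels $(a,b)$ with*
$$d\le0.0011,\qquad \delta_J\le0.001. \tag{8.1}$$
*Then Procedure 3 accepts and $b''\le b$. Moreover, $z''$ has levels $(a'',b'')$ and again satisfies (8.1).*

**Proof:** Let $\ell=\ln(1/b)$. Below, $o(1)$ denotes a quantity that tends to zero with $b$, uniformly in $a$ and $z$. From (3.2) and (3.3),
$$\frac a{\sqrt b}\le b^{1/6},\qquad \frac{a'}a=\ell\sqrt b,\qquad \frac{a'}b\le\ell b^{1/6},\qquad \frac{b''}b=9\Big(\frac{a'}b\Big)^2,$$
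$$\frac{b''}{a''}=\frac{18a'}b,\qquad \frac{a''}{\sqrt{b''}}=\frac{\sqrt b}6,\qquad \frac{(a'')^3}{(b'')^2}=\frac{b^2}{648a'}\le\frac{\sqrt b}{648\ell}.$$
All these quantities are $o(1)$. Hence $b''\le b$ and $(a'',b'')$ satisfies (3.2). Also $\varepsilon=o(1)$ for each of $(a,b)$, $(a',b')$ and $(a'',b'')$.

*The step from $z$ to $z'$.* Here $\alpha=1$ and $\nu=a'$. By Lemma 6.3,
$$E=O(a\sqrt b/a')=O(1/\ell)=o(1).$$
In Lemma 6.5 we have $\rho=\frac12+o(1)$ and $\chi=o(1)$, so $\rho^2b=(1+o(1))b'$. Lemmas 6.4(i) and 6.5 show that $z'$ is positive and has levels $(a',b')$, with
$$d'\le0.0012,\qquad \delta_B'\le0.0014,\qquad \delta_J'\le0.002.$$

*The step from $z'$ to $z''$.* Here $\nu=3a'/2$ and $\alpha=2-\nu/b'$. In Lemma 6.5, applied at the levels $(a',b')$,
$$\rho=\nu/b'=o(1),\qquad \chi=1,\qquad \rho^2b'=b'',\qquad \frac{a'}{\rho\sqrt{b'}}=\tfrac23\sqrt{b'}=o(1).$$
Lemmas 6.4(ii) and 6.5 show that $z''$ is positive and that, relative to $(a'',b'')$,
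$$d''\le0.00072+o(1),\qquad \delta_B''\le0.0114+o(1),\qquad \delta_J''\le(0.002)^2+o(1).$$
Thus $z''$ has levels $(a'',b'')$ and satisfies (8.1).

*The step from $z''$ to $z^R$.* Here $\alpha=1$ and $\nu=b''$. We have $\nu/a''=o(1)$, $E=O(a''/\sqrt{b''})=o(1)$, and $\rho=\chi=1$. Lemmas 6.4(i) and 6.5 give $z^R>0$ and $\|w^R/b''-e\|\le0.002$. By (2.4), $z^R\in\mathcal N$.

*The remaining tests.* Both $B$ and $J$ are nonempty, $a'\le b'$, and $b''\le a''$. The levels of $z'$ and $z''$ therefore imply (3.4). Similarly, $x^Ty\ge a/2$.

The three centering parameters $\nu/(\alpha\mu)$ are thus positive and of orders $O(a'/a)$, $O(a'/b')$ and $O(b''/a'')$. All are $o(1)$. The first step at least halves every product. The second and third multiply the gap by $O(a''/b')$ and $O(b''/a'')$, which are $o(1)$. Hence all three steps are admissible. □

We can now prove the main result.

**Theorem 8.1 (Superlinear Convergence)**
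*Let (1.2) and (1.3) hold, and let $\{z_k\}$ be an infinite sequence generated by Algorithm 2 from $z_0\in\mathcal N$. Then $\{x_k^Ty_k\}$ converges to zero $Q$-superlinearly. If (1.1) has no strictly complementary solution, then*
$$\liminf_{k\to\infty}\frac{\ln\mu_{k+1}}{\ln\mu_k}=\sqrt5-1,\qquad \lim_{k\to\infty}\frac{\ln\mu_{k+2}}{\ln\mu_k}=\frac{1+\sqrt5}2. \tag{8.2}$$
*In that case $\sigma_k\to0$, and eventually the step-lengths alternate between one and values tending to two.*

**Proof:** By Theorem 7.1 we may assume $J\ne\emptyset$.

Let $z\in\mathcal N$ have $\mu$ small. It has levels $(\mu,\mu)$. For the step $(1,0)$ we have $w^+=s^N$, so Lemma 6.5 gives
$$\|4s_J^N/\mu-e\|\le1/50+O(\mu).$$
Hence $100\|s^N\|>\mu$, and Procedure 2 rejects. Only finitely many unit steps are therefore taken.

Suppose infinitely many cycles occur. In a sufficiently late cycle, Step 3 begins directly after the short step, with $a=b=\mu$ small. By Lemmas 3.1 and 6.2, (8.1) holds there. Lemma 8.1 and induction then show that this cycle never ends, a contradiction.

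So from some point on, the algorithm takes only double steps. Let $(a_j,b_j)$ be the input of the $j$th of these. By (3.4), apart from the first term and up to bounded factors, the successive gaps are
$$a_1,\ b_1,\ a_2,\ b_2,\ a_3,\ \dots$$
In particular, $a_j,b_j\to0$.

Put $\ell_j=\ln(1/b_j)$ and $u_j=\ln(1/a_j)/\ell_j$. By (3.2), $u_j\in[2/3,1]$. By (3.3),
$$a_{j+1}=\tfrac12a_j\sqrt{b_j}\,\ell_j,\qquad b_{j+1}=9a_j^2\ell_j^2.$$
Taking logarithms,
$$\ln(1/a_{j+1})=\big(u_j+\tfrac12+o(1)\big)\ell_j,\qquad \ell_{j+1}=(2u_j+o(1))\ell_j.$$
Therefore
$$u_{j+1}=\frac12+\frac1{4u_j}+o(1).$$

The map $u\mapsto\frac12+\frac1{4u}$ is a contraction of $[2/3,1]$ with constant $9/16$. Its fixed point is $(1+\sqrt5)/4$, so $u_j$ converges to that number. Consequently
$$\frac{\ln b_j}{\ln a_j}\to\sqrt5-1,\qquad \frac{\ln a_{j+1}}{\ln b_j}\to\frac{3+\sqrt5}4.$$
The first limit is the smaller one, and the product of the two is $(1+\sqrt5)/2$. This proves (8.2). Since $\sqrt5-1>1$, it follows that $\mu_{k+1}/\mu_k\to0$.

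Finally, by (3.4), the two centering parameters of the $j$th double step are $O(\ell_j\sqrt{b_j})$ and $O(\ell_jb_j^{1/6})$. Its step-lengths are $1$ and $2-O(\ell_jb_j^{1/6})$. □

By Lemma 6.1, the distance from $z_k$ to the solution set is $O(\sqrt{\mu_k})$. It therefore tends to zero $R$-superlinearly.

## 9 Concluding Remarks

For monotone problems satisfying (1.3), the centering parameter and the step-length alone can provide an $O(\sqrt nL)$ iteration bound from a well-centered start together with $Q$-superlinear convergence. Strict complementarity is not needed. The linear rates of [2, 12] thus reflect the parameter choices studied there, and are not forced by the primal-dual direction.

Example (2.5) shows that the two unusual features of our rule cannot be avoided in general. Step-lengths cannot stay below a constant less than two. If $\sigma_k\to0$, the iterates must also leave every neighborhood on which $\eta$ is bounded.

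For linear programs, our rates equal those already known. For degenerate problems, methods that change the direction, such as [16], attain higher orders than ours. We do not know the best order attainable within Algorithm 1. The constants were chosen to simplify the proofs, and no claim is made about practical performance.
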